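# Strong consistency of approximate maximum likelihood estimators of a multivariate unimodal density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a density on $\mathbb R^d$ unimodal if its upper level sets are convex. The likelihood over this family is unbounded. If the density is bounded by $M$ and $M$ is increased, the maximizers eventually stop changing, up to null sets, and they maximize the likelihood with its $d$ largest factors deleted. We prove that all approximate maximizers of this criterion are strongly consistent in $L^1$ at every unimodal density, in every dimension. The mode is unknown, and nothing is assumed about tails, boundedness, entropy or continuity. As in Wang (1985), each candidate is compared with a density chosen near the true one. Since the family is not convex, this density is constructed geometrically. If the true density has a moment of some positive order and belongs to $L^{1+\alpha}$ for some $\alpha>0$, the exact maximizers also attain the minimax Hellinger rate up to a logarithmic factor.

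*Key words and phrases.* Maximum likelihood, strong consistency, quasi-concave density, unknown mode, unbounded likelihood.

## 1. Introduction

The consistency theorems of Wald (1949) and Perlman (1972) compare the likelihood of a candidate $f$ with that of the true density $f_0$, and they require $\log(f/f_0)$ to be dominated. Wang (1985) showed that one may instead compare $f$ with a density near $f_0$ that depends on $f$. In a convex family the choice $(1-\varepsilon)f_0+\varepsilon f$ makes the log likelihood ratio bounded above. This gives strong consistency of approximate maximum likelihood estimators (AMLEs) at every decreasing density with known left endpoint, without any formula for the estimator. Pfanzagl (1988) and van de Geer (1993) developed the convex case further.

Consider now the family $\mathcal U$ of all unimodal, or quasi-concave, densities on $\mathbb R^d$. It is not convex, its likelihood is unbounded, and its members may have arbitrarily heavy tails and arbitrarily sharp peaks. On the line, Wegman (1970) imposed a modal interval, Bickel and Fan (1996) omitted the modal observation, and Birgé (1997) chose the mode by a criterion other than likelihood. In higher dimensions, the likelihood theory of Sager (1982) and Polonik (1998) concerns level sets that form a lattice, which convex sets do not. Convex contours have instead been estimated one level at a time (Hartigan, 1987; Polonik, 1995). Maximum likelihood has been applied to smaller families, such as log-concave and convex-transformed densities (Cule, Samworth and Stewart, 2010; Cule and Samworth, 2010; Seregin and Wellner, 2010). For $d\ge2$ we know of no published consistency theorem for maximum likelihood over all of $\mathcal U$.

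We show that Wang's conclusion holds on the whole of $\mathcal U$. The estimator is defined by the device that Marshall and Proschan (1965) used for increasing failure rates: impose a bound and let it tend to infinity. Here this amounts to deleting the $d$ largest likelihood factors. For $d=1$ it is essentially the proposal of Bickel and Fan. Seo and Kim (2012) used deletion of likelihood terms for normal mixtures.

The comparison density follows $f_0$ at moderate levels and imitates $f$ in the tail and at the peak. In the tail we take convex hulls of level sets. These can be very large, but only for sets that contain few tail observations. At the peak, $f$ may gain an arbitrarily large amount by passing a thin level set through observations far from the true mode. We replace those observations by others, and show that this enlarges at most $2d-1$ of the level sets.

Section 2 defines the estimator, and Section 3 gives the geometric inequalities. The main result, Theorem 4.1, is proved in Section 4. Section 5 obtains rates of convergence under moment conditions.

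## 2. The estimator and an information inequality

Write $|A|$ for Lebesgue measure. A function $f:\mathbb R^d\to[0,\infty]$ is *unimodal* if $\{f>t\}$ is convex for every $t>0$. Let $\mathcal U$ be the set of unimodal functions with integral one. Functions that agree almost everywhere are not identified.

Let $X_1,X_2,\ldots$ be independent with law $P$ and density $f_0\in\mathcal U$. Let $P_n$ be the empirical measure, where $n>d$. We work on the event of probability one that any $d+1$ observations are affinely independent. Throughout,
$$A_t=\{f>t\},\qquad K_t=\{f_0>t\}.$$
For $f\in\mathcal U$ we have $\int_0^\infty|A_t|\,dt=1$ and $t|A_t|\le1$. Also $P(E)=\int_0^\infty|E\cap K_t|\,dt$.

**DEFINITION 2.1.** For an integrable unimodal $f$, order the observations by decreasing value of $f$, breaking ties arbitrarily. Let $t_1\ge\cdots\ge t_n$ be these values, and let $S_j$ be the set of the first $j$ observations. Put
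$$\ell_n(f)=\sum_{j=d+1}^n\log t_j,\qquad \ell_n^*=\sup_{f\in\mathcal U}\ell_n(f).$$
An *MLE* is a maximizer of $\ell_n$ over $\mathcal U$. A sequence $\hat f_n\in\mathcal U$, not necessarily measurable, is an *AMLE* if $\ell_n^*-\ell_n(\hat f_n)=o(n)$ with probability one.

The following theorem justifies these names. Let $v>0$ be the smallest volume of a simplex spanned by $d+1$ of the $n$ observations.

**THEOREM 2.1.** (i) *An MLE exists. Every MLE equals almost everywhere a step function, bounded by $1/v$, whose level sets are convex hulls of observations.*

(ii) *If $1/v\le M<\infty$, the likelihood $\prod_1^nf(X_i)$ attains its maximum over $\{f\in\mathcal U:f\le M\}$. Up to null sets, its maximizers are the MLEs.*

**PROOF.** For $f\in\mathcal U$ with $\ell_n(f)>-\infty$, put $f^\circ=\max_{j>d}t_j1_{\operatorname{conv}S_j}$. This function is unimodal, $f^\circ\le f$, $f^\circ\le t_{d+1}\le1/v$ and $\ell_n(f^\circ)=\ell_n(f)$. If $\int f^\circ<1$, normalizing it increases $\ell_n$.

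It therefore suffices to maximize $\sum_{j>d}\log t_j$ over the finitely many orderings and, for each ordering, over the compact set
$$t_{d+1}\ge\cdots\ge t_n\ge0,\qquad \sum_{j>d}t_j\big(|\operatorname{conv}S_j|-|\operatorname{conv}S_{j-1}|\big)\le1 .$$
The maximum is attained, and every MLE satisfies $f=f^\circ$ almost everywhere. This proves (i).

If $f\le M$, its log likelihood is at most $d\log M+\ell_n(f)\le d\log M+\ell_n^*$. This value is attained by taking any MLE $f$ and raising $f^\circ$ to $M$ on the null set $\operatorname{conv}S_d$. This proves (ii). □

The set of MLEs is affine equivariant and involves no tuning constant.

We shall compare likelihoods one level at a time. Let
$$Q_f(t)=\#\{j>d:t_j>t\}=(nP_n(A_t)-d)_+ .$$
Whenever $\ell_n(f)$ and $\ell_n(g)$ are finite,
$$\ell_n(f)-\ell_n(g)=\int_0^\infty[Q_f(t)-Q_g(t)]\,\frac{dt}t. \tag{2.1}$$

Given $\varepsilon>0$, choose $0<a<b<\infty$ with
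$$\int (f_0\wedge a)\le\varepsilon,\qquad P(K_b)\le\varepsilon. \tag{2.2}$$
Then $P(K_a^c)\le\varepsilon$ and $\int_a^b|K_t|\,dt\ge1-2\varepsilon$. Put $\bar f=(f\vee a)\wedge b$, $\phi(w)=w-1-\log w$, and
$$D(f)=\int\bar f_0\,\phi(\bar f/\bar f_0).$$

**LEMMA 2.1.** *For every $f\in\mathcal U$,*
$$\int_a^b[P(A_t)-P(K_t)]\,\frac{dt}t+\int_b^\infty|A_t|\,dt\le2\varepsilon-D(f), \tag{2.3}$$
*and $D(f)\ge\frac18\|f-f_0\|_1^2-2\varepsilon$.*

**PROOF.** Let $w=\bar f/\bar f_0$, which equals one outside a set of finite measure. The first integral in (2.3) is $\int f_0\log w$. Since $(f_0-\bar f_0)\log w\le0$, this is at most
$$\int\bar f_0\log w=\int(\bar f-\bar f_0)-D(f)=\int_a^b(|A_t|-|K_t|)\,dt-D(f),$$
and (2.3) follows.

Where $w<1$ we have $\bar f_0\le f_0$ and $\phi(w)\ge(1-w)^2/2$. By the Cauchy–Schwarz inequality,
$$\tfrac12\|f-f_0\|_1=\int_0^\infty|K_t\setminus A_t|\,dt\le2\varepsilon+\int\bar f_0(1-w)_+\le2\varepsilon+\sqrt{2D(f)} .$$
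Since $\|f-f_0\|_1\le2$, the second assertion follows. □

## 3. Some geometric inequalities

The first inequality is of the type introduced by Rogers and Shephard (1958). We include a short proof.

**LEMMA 3.1.** *If $A$ and $B$ are convex sets of positive finite volume and $c_d=(4d)^d$, then*
$$|\operatorname{conv}(A\cup B)|\,|A\cap B|\le c_d|A||B|.$$

**PROOF.** We may assume that $E=A\cap B$ has positive volume and centroid zero. By Minkowski's inclusion $-\operatorname{int}E\subset dE$, the set $W=E\cap(-E)$ has volume at least $d^{-d}|E|$.

If $x\in A$, $y\in B$ and $z\in W$, then $(x+z)/2\in A$ and $(y-z)/2\in B$. Hence the convolution $1_A*1_B$ is at least $2^{-d}|W|$ on $(A+B)/2$. Integration gives $|A||B|\ge4^{-d}|W||A+B|$. Finally, $\operatorname{conv}(A\cup B)\subset A+B$. □

For a nonempty finite set $Y$, let $V_k(Y)$ be the largest $k$-dimensional volume of a parallelepiped with edges $z_1-z_0,\ldots,z_k-z_0$, where all $z_i\in Y$. Put $V_0=1$. We call a maximizing $(z_0,\ldots,z_k)$ a maximal $k$-simplex. If $Y$ spans $\mathbb R^d$ affinely, then
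$$V_d(Y)/d!\le|\operatorname{conv}Y|\le2^dV_d(Y). \tag{3.1}$$
Indeed, take a maximal $d$-simplex. By Cramer's rule, every $y\in Y$ equals $z_0+\sum c_i(z_i-z_0)$ with $|c_i|\le1$.

The next inequality is in the spirit of the exchange property of valuated matroids (Dress and Wenzel, 1992).

**LEMMA 3.2.** *Let $Y'=Y\cup\{x\}$ consist of at least $d+1$ points in general position. For $1\le k\le d$,*
$$\frac{V_d(Y')}{V_{d-1}(Y)}\le3d^2\,\frac{V_k(Y')}{V_{k-1}(Y)} .$$

**PROOF.** Put $\rho=V_k(Y')/V_{k-1}(Y)$ and $\theta=V_{k-1}(Y')/V_{k-1}(Y)\ge1$. Every point of $Y'$ is within $\rho/\theta$ of the affine hull of a maximal $(k-1)$-simplex of $Y'$. Thus $Y'$ lies within $\rho/\theta$ of a hyperplane. Expanding a determinant along the coordinate normal to this hyperplane gives
$$V_d(Y)\le2d(\rho/\theta)V_{d-1}(Y). \tag{3.2}$$
This proves the lemma if $V_d(Y')=V_d(Y)$.

Otherwise $x$ is a vertex of a maximal $d$-simplex of $Y'$. Let $u(z)$ be the determinant of that simplex with $x$ replaced by $z$. The function $u$ is affine, its gradient has norm at most $V_{d-1}(Y)$, and $|u|\le V_d(Y)$ on $Y$.

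Let $(z_1,\ldots,z_k)$ be a maximal $(k-1)$-simplex of $Y$. Write the orthogonal projection of $x$ on its affine hull as $x'=\sum c_iz_i$, with $\sum c_i=1$. Then $\|x-x'\|\le\rho$. Each $|c_i|$ is the factor by which the volume of the simplex changes when $z_i$ is replaced by $x'$. Projection does not increase volume, so $|c_i|\le\theta$. By (3.2),
$$V_d(Y')=|u(x)|\le\rho V_{d-1}(Y)+k\theta V_d(Y)\le(1+2d^2)\rho V_{d-1}(Y).\qquad\square$$

**LEMMA 3.3.** *Let $y_1,\ldots,y_J$ be in general position, and put*
$$Y_j=\{y_1,\ldots,y_j\},\qquad \rho_j=V_d(Y_j)/V_{d-1}(Y_{j-1})\quad(j>d).$$
*If $V_d(Y_J)\le(\delta/(3d^2))^d$, then $\rho_j>\delta$ for at most $d-1$ indices $j$.*

**PROOF.** Suppose $j_1<\cdots<j_d$ are such indices. Lemma 3.2 gives
$$V_k(Y_{j_k})>\frac{\delta}{3d^2}\,V_{k-1}(Y_{j_k-1}),\qquad k=1,\ldots,d.$$
Since $Y_{j_k-1}\supset Y_{j_{k-1}}$ for $k\ge2$, it follows that $V_d(Y_{j_d})>(\delta/(3d^2))^d$, a contradiction. □

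## 4. Strong consistency at every unimodal density

Fix $0<\varepsilon<1/8$, and fix $a,b$ satisfying (2.2). The convex set $K_a$ has positive finite volume, so it is bounded and contains a ball. Since $P$ is absolutely continuous, the theorem of Ranga Rao (1962) gives
$$\Delta_n=\sup_{A\text{ convex}}|P_n(A)-P(A)|\to0\quad\text{with probability one.}$$

In this section $f$ is any member of $\mathcal U$ that is positive at all $n$ observations. The terms $o(1)$ and the phrase "for large $n$" are understood with probability one and uniformly in $f$. They may depend on $f_0$, $\varepsilon$, $a$ and $b$.

We compare $f$ with
$$g=\max\{g_-,\ (f_0\wedge b)1_{K_a},\ g_+\}, \tag{4.1}$$
where the two unimodal functions $g_-$ and $g_+$ have the following properties.

- (T) $g_-\le a$, $g_-$ is positive at all observations, and every nonempty level set of $g_-$ contains $K_a$.
- (P) $g_+$ is bounded and vanishes outside $K_b$.

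The set $\{g>t\}$ then equals $K_a\cup\{g_->t\}$ for $t<a$, equals $K_t$ for $a\le t<b$, and equals $\{g_+>t\}$ for $t\ge b$. Hence $g$ is unimodal, and the three ranges of levels in (2.1) can be treated separately.

### 4.1 The tail

**LEMMA 4.1.** *For large $n$ there is a function $g_-$ satisfying* (T) *such that $\int g_-\le2\varepsilon$ and*
$$\frac1n\int_0^a[Q_f(t)-Q_g(t)]\,\frac{dt}t\le\varepsilon\log(2/\varepsilon)+c_d\varepsilon+o(1).$$

**PROOF.** Write $K=K_a$, and take $n$ so large that $\Delta_n\le1/8$ and $nP_n(K)\ge d$. Let $\tau$ be the largest of $a/2,a/4,\ldots$ for which $P_n(A_\tau)\ge P_n(K)$. For $t\in\mathcal T=\{\tau,\tau/2,\ldots\}$ put
$$G_t=\operatorname{conv}(A_t\cup K),\qquad\lambda_t=|G_t|/|A_t| .$$
For these levels,
$$\tfrac12\le1-2\varepsilon-2\Delta_n\le P(A_t\cap K)\le b|A_t\cap K|+\varepsilon .$$
Thus $|A_t\cap K|\ge1/(4b)$, and Lemma 3.1 gives $1\le\lambda_t\le\Lambda:=4c_db/a$. Define
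$$g_-=\sup_{t\in\mathcal T}\frac{\varepsilon t}{\lambda_t}1_{G_t}.$$
The sets $G_t$ are nested, so $g_-$ is unimodal and satisfies (T). Also $\int g_-\le\varepsilon\sum_{\mathcal T}t|A_t|\le2\varepsilon$.

For $2\tau\le t<a$ we have $P_n(A_t)<P_n(K)$, so $Q_f(t)\le Q_g(t)$. For $t<2\tau$ we have $Q_f(t)\le nP_n(A_t\cup K)-d$, so
$$Q_f(t)-Q_g(t)\le\sum_{X_i\notin K}\big(1\{f(X_i)>t\}-1\{g_-(X_i)>t\}\big).$$
Let $t(i)$ be the largest $t\in\mathcal T$ with $X_i\in A_t$. Then $f(X_i)\wedge2\tau\le2t(i)$ and $\varepsilon t(i)/\lambda_{t(i)}\le g_-(X_i)\le\tau$. The quantity to be bounded is therefore at most
$$(\varepsilon+\Delta_n)\log(2/\varepsilon)+\frac1n\sum_{X_i\notin K}\log\lambda_{t(i)} . \tag{4.2}$$

The bound $\lambda_t\le\Lambda$ alone is not enough, since $\varepsilon\log\Lambda$ may be large. However, $K_s\supset K$ for $s\le a$, so Lemma 3.1 gives $|A_t\cap K_s|\le c_d|K_s|/\lambda_t$. Consequently
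$$P(A_t\setminus K)\le\int_0^a|A_t\cap K_s|\,ds\le c_d\varepsilon/\lambda_t .$$
Fix $\lambda\ge1$. By nesting, all observations with $\lambda_{t(i)}>\lambda$ lie in a single set $A_t$ with $\lambda_t>\lambda$. The last term of (4.2) is thus at most
$$\int_1^\Lambda\Big(\frac{c_d\varepsilon}\lambda+2\Delta_n\Big)\frac{d\lambda}\lambda\le c_d\varepsilon+2\Delta_n\log\Lambda.\qquad\square$$

### 4.2 The peak

Call an observation *central* if it lies in $K_b$, and *ordinary* otherwise. Let $O_f(t)$ be the number of ordinary observations in $A_t$.

**LEMMA 4.2.** *Put $\eta=n^{-d-3}$ and $\gamma=1/(2d+2)$. There is a constant $B$ such that, for large $n$:*

(a) *every ordinary observation is at distance at least $\eta$ from the affine hull of any $d$ or fewer other observations;*

(b) *$O_f(t)\le d+Bnt^{-\gamma}$ for all $t>0$.*

**PROOF.** Let $K_a$ contain a ball of radius $r_0$, and let $C\supset K_a$ be bounded and convex. Every hyperplane section of $C$ is the common base of two cones in the closure of $C$ whose heights sum to at least $2r_0$. The section therefore has area at most $d|C|/(2r_0)$. Hence a slab $E$ of half-width $s$ satisfies $|C\cap E|\le ds|C|/r_0$.

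Apply this to $K_t$ for $t\le a$, and use $K_t\subset K_a$ for $t>a$. We obtain
$$P(E\setminus K_b)\le\int_0^b|K_t\cap E|\,dt\le\frac d{r_0}(1+b|K_a|)\,s. \tag{4.3}$$
The probability that (a) fails is thus $O(n^{d+1}\eta)=O(n^{-2})$, and the Borel–Cantelli lemma applies.

For (b), let $U_n$ be the U-statistic with kernel
$$|\operatorname{conv}\{x_0,\ldots,x_d\}|^{-1/2}\prod_{i=0}^d1\{x_i\notin K_b\}.$$
The volume of a simplex is $1/d!$ times the product of the distances of its successive vertices from the affine hulls of their predecessors. By (4.3) and successive conditioning, the kernel is integrable. Hence $U_n$ converges to its finite mean with probability one (Hoeffding, 1961).

Every simplex in $A_t$ has volume at most $1/t$. If $O_f(t)>d$, it follows that
$$t^{1/2}\Big(\frac{O_f(t)-d}n\Big)^{d+1}\le t^{1/2}\binom{O_f(t)}{d+1}\Big/\binom n{d+1}\le U_n .$$
This proves (b). □

At most $d$ ordinary observations can thus receive extremely large values of $f$. They cannot simply be discarded. Doing so changes which factors are deleted, and one factor may be larger than $e^{n}$. The next proof instead passes their ranks to central observations.

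**LEMMA 4.3.** *For large $n$ there is a function $g_+$ satisfying* (P) *such that $\int g_+\le(2d+1)\varepsilon$ and*
$$\frac1n\int_b^\infty[Q_f(t)-Q_g(t)]\,\frac{dt}t\le\int_b^\infty|A_t|\,dt+\varepsilon\log(1/\varepsilon)+o(1).$$

**PROOF.** Let $R\ge1$ bound the diameter of $K_a$, and put $\delta=(\eta/R)^d/(2^dd!)$. Let $T=n^p$, where $p=p(d)$ is so large that eventually
$$T>b,\qquad BnT^{-\gamma}<1,\qquad d!/T\le(\delta/(3d^2))^d .$$
Let $m$ be the number of observations in $A_T$. By Lemma 4.2(b), $q=O_f(T)\le d$. Let $y_1,\ldots,y_{n'}$ be the central observations, in the order inherited from Definition 2.1. Define $Y_j$ and $\rho_j$ as in Lemma 3.3.

If $P(K_b)=0$, then $n'=0$ and $m\le d$. If $P(K_b)>0$, then $m\le n'$ for large $n$, because $|A_T|\le1/T$ implies $m/n\le P(A_T)+\Delta_n=o(1)$. In either case $Y_j$ is defined whenever $d<j\le m$.

*Comparison of volumes.* We claim that
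$$|\operatorname{conv}Y_j|\le\kappa_j|\operatorname{conv}S_j|\quad(d<j\le m),\qquad\text{where }\kappa_j=\max(1,\rho_j/\delta). \tag{4.4}$$
The set $S_j$ consists of $Y_{j-r}$ and $r\le q$ ordinary observations. If $r=0$ there is nothing to prove, so let $r\ge1$.

Removing the vertex of largest index from a simplex shows that $V_k(Y_i)\le RV_{k-1}(Y_{i-1})$ for $i>k\ge1$. Now add the $r$ ordinary observations, one at a time, to a maximal $(d-r)$-simplex of $Y_{j-r}$. Lemma 4.2(a) gives
$$V_d(S_j)\ge\eta^rV_{d-r}(Y_{j-r})\ge(\eta/R)^dV_{d-1}(Y_{j-1}).$$
Together with (3.1), this proves (4.4).

We always have $\rho_j\le R$, so $\kappa_j\le R/\delta$. If $m-q>d$, then $Y_{m-q}\subset A_T$ gives $V_d(Y_{m-q})\le d!/T$. By Lemma 3.3, at most $d-1$ indices $j\le m-q$ have $\kappa_j>1$. Counting the last $q$ indices as well, at most $2d-1$ of the $\kappa_j$ exceed one.

*Construction.* Put $s_j=t_j/\kappa_j$ for $d<j\le m$, and $s_j=f(y_j)$ for $m\vee d<j\le n'$. Define
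$$g_+=\varepsilon\max_{d<j\le n'}s_j1_{\operatorname{conv}Y_j},$$
an empty maximum being zero. This function is unimodal and satisfies (P). To bound its integral, divide the indices into three groups.

- The maximum over $j>m\vee d$ is at most $f$.
- The maximum over $j\le m$ with $\kappa_j=1$ exceeds $t$ on a set of volume at most $|A_t|$, by (4.4). Its integral is therefore at most one.
- Each of the remaining terms has integral at most $t_j|\operatorname{conv}S_j|\le1$, and there are at most $2d-1$ of them.

Hence $\int g_+\le(2d+1)\varepsilon$.

*Comparison of likelihoods.* If $\varepsilon s_j>t$, then $g>t$ at $j$ or more observations. So $Q_g(t)\ge\#\{j>d:\varepsilon s_j>t\}$, and
$$\int_b^\infty Q_g(t)\frac{dt}t\ge\sum_{d<j\le m}\log^+\frac{t_j}b+\sum_{j>m\vee d}\log^+\frac{f(y_j)}b-n'\log\frac1\varepsilon-2d\log\frac R\delta .$$

On the other hand, $\int_b^\infty Q_f(t)\,dt/t=\sum_{j>d}\log^+(t_j/b)$. The terms of rank greater than $m$ come from observations at which $f\le T$. The ordinary ones contribute at most $\int_b^TO_f(t)\,dt/t$. The central ones are among the $y_j$ with $j>m-q$, and at most $d$ of those have $j\le m\vee d$. Therefore
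$$\int_b^\infty[Q_f(t)-Q_g(t)]\frac{dt}t\le\int_b^TO_f(t)\frac{dt}t+n'\log\frac1\varepsilon+O(\log n). \tag{4.5}$$

For $t\ge b$ we have $P(A_t\setminus K_b)\le t|A_t|$. Combining this with Lemma 4.2(b),
$$O_f(t)/n\le t|A_t|+d/n+\min(2\Delta_n,Bt^{-\gamma}).$$
The integral of the last term against $dt/t$ over $(b,\infty)$ tends to zero by dominated convergence. Since $n'/n\le\varepsilon+\Delta_n$ and $\log T=O(\log n)$, the lemma follows from (4.5). □

### 4.3 The consistency theorem

**THEOREM 4.1.** *Let $d\ge1$, and let $f_0$ be any unimodal density on $\mathbb R^d$. With probability one,*
$$\sup_{f\in\mathcal U}\Big\{\frac{\ell_n(f)-\ell_n^*}n+\frac18\|f-f_0\|_1^2\Big\}\to0. \tag{4.6}$$
*In particular, every AMLE satisfies $\|\hat f_n-f_0\|_1\to0$ with probability one.*

**PROOF.** The supremum is nonnegative, as is seen by taking an MLE. For the upper bound we may assume $\ell_n(f)>-\infty$. Define $g$ by (4.1) and Lemmas 4.1 and 4.3. Then $g/\int g\in\mathcal U$ and $\int g\le1+(2d+3)\varepsilon$, so
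$$\ell_n^*\ge\ell_n(g)-n(2d+3)\varepsilon .$$
For $a\le t<b$,
$$[Q_f(t)-Q_g(t)]/n\le P(A_t)-P(K_t)+2\Delta_n+d/n .$$
Insert this and the bounds of Lemmas 4.1 and 4.3 into (2.1), and apply Lemma 2.1. We obtain
$$\frac{\ell_n(f)-\ell_n^*}n+\frac18\|f-f_0\|_1^2\le2\varepsilon\log(2/\varepsilon)+(c_d+2d+7)\varepsilon+o(1),$$
uniformly in $f$. Let $n\to\infty$, and then let $\varepsilon\to0$ along a sequence. □

**COROLLARY 4.1.** *For any AMLE the following hold with probability one.*

(i) *For every $t>0$ with $|K_t|>0$ and $|\{f_0=t\}|=0$, the set $\{\hat f_n>t\}$ converges to $K_t$ in Hausdorff distance.*

(ii) *If $\sup_{x\in K_t}\|x-x_0\|\to0$ as $t\uparrow\operatorname{ess\,sup}f_0$, the $d$ deleted observations converge to the mode $x_0$.*

**PROOF.** At a level as in (i), convergence in $L^1$ implies $|\{\hat f_n>t\}\triangle K_t|\to0$. For convex bodies, convergence in this sense is equivalent to Hausdorff convergence (Shephard and Webster, 1965). This proves (i).

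At the same level, $P_n\{\hat f_n>t\}\to P(K_t)>0$, so the deleted observations eventually lie in $\{\hat f_n>t\}$. All but countably many $t\in(0,\operatorname{ess\,sup}f_0)$ are such levels, and (ii) follows. □

The first example below shows that Theorem 4.1 cannot be deduced from the inequality $\ell_n(\hat f_n)\ge\ell_n(f_0)$. The second shows that it fails when two modes are allowed.

**EXAMPLE 4.1.** Let $f_0$ be a bounded nonincreasing function of $\|x\|$ with $P(\|X\|>r)=c/\log\log r$ for large $r$. Let $R_1>R_2$ be the two largest norms in the sample. The variable $\log\log\|X\|$ has a Pareto tail, so $(\log\log R_1-\log\log R_2)/n$ converges in law to a positive variable. Thus $\log R_1\ge n^2\log R_2$ with probability tending to one.

Let $f_n$ be the average of two uniform densities: one on the centered ball of radius $R_2$, and one on the convex hull of this ball and the farthest observation. Then $f_n\in\mathcal U$ and $\|f_n-f_0\|_1\to2$. The hull has volume at most $CR_1R_2^{d-1}$, and $f_0(x)\le C\|x\|^{-d}$. Hence, for large $n$,
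$$\ell_n(f_n)\ge-\log R_1-Cn\log R_2,\qquad\ell_n(f_0)\le Cn-d\log R_1 .$$
For $d\ge2$, the inconsistent sequence $f_n$ therefore satisfies $[\ell_n(f_n)-\ell_n(f_0)]/n\to\infty$ in probability.

**EXAMPLE 4.2.** On the line, consider all mixtures of two unimodal densities, and delete the two largest likelihood factors. Let the true density mix the density of Example 4.1 with a uniform density placed so far out that the mixture is not unimodal. With probability tending to one, $\log R_1\ge n^2\log R_2$ and all gaps between observations exceed $n^{-3}$. Every retained factor is then at most $2n^3$.

Let $x^*$ be the farthest observation. A mixture with $f(x^*)\le4/R_1$ has criterion at most $n\log(2n^3)+\log(4/R_1)$. The average of the uniform densities on $[-R_2,R_2]$ and $[x^*,x^*+1]$ has criterion at least $-n\log(4R_2)$, which is larger by more than $n$ when $n$ is large.

An approximate maximizer must therefore have a weighted component exceeding $2/R_1$ at $x^*$. That component is at most $2/R_1$ on $(-R_1/2,R_1/2)$. On this interval the estimate is within $2/R_1$ of a unimodal function, so it is not consistent.

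## 5. Rates of convergence

Put $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For $\alpha,L>0$, let
$$\mathcal U(\alpha,L)=\Big\{f\in\mathcal U:\int(\|x\|^\alpha+f^\alpha)f\le L\Big\},\qquad r_n=\begin{cases}n^{-4/(d+5)},&d\le3,\\ n^{-2/(d+1)},&d\ge3.\end{cases}$$
The estimator is still the MLE over all of $\mathcal U$. For $d\ge3$, $r_n$ is also the minimax rate for log-concave densities, up to logarithms (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019). We follow the latter authors, and Schuhmacher and Dümbgen (2010), in reducing the likelihood to an empirical process indexed by convex sets. Mukherjee, Patra, Johnson and Morita (2020) obtained related bounds in quasiconvex regression.

In this section $f_0\in\mathcal U(\alpha,L)$, constants depend only on $(d,\alpha,L)$, and $n$ may be assumed large. For $s\ge1$ and any slab $E$ of half-width $\xi$, Markov's inequality gives
$$\int(f_0\wedge a)\le a(2s)^d+Ls^{-\alpha},\qquad P(K_b)\le Lb^{-\alpha},\qquad P(E)\le\xi(2s)^d+2Ls^{-\alpha}.$$
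The last bound implies $P(E)\le C\xi^{\alpha/(d+\alpha)}$. We can therefore choose a constant $p$ such that $a=n^{-p}$ and $b=n^p$ satisfy (2.2) with $\varepsilon=n^{-2}$. By a union bound, we can also arrange that with probability at least $1-C/n$,
$$\text{all observations lie in }K_a,\quad\text{and}\quad v>1/b. \tag{5.1}$$

Write $\nu_n=P_n-P$ and $\beta=(3-d)_+/4$, with the convention $0^0=1$.

**LEMMA 5.1.** *With probability at least $1-C/n$, all convex sets $A,A'$ satisfy*
$$|\nu_n(A)-\nu_n(A')|\le C(\log n)^3\big[n^{-1/2}P(A\triangle A')^\beta+n^{-2/(d+1)}\big].$$

**PROOF.** For $d\ge2$, the convex subsets of a ball $K$ can be covered by $\exp(C\delta^{-(d-1)/2})$ brackets $[E^-,E^+]$ with $|E^+\setminus E^-|\le\delta|K|$ (Bronshtein, 1976; van der Vaart and Wellner, 1996, Section 2.7). By John's ellipsoid theorem, this holds uniformly over all convex $K$ of positive finite volume. For $d=1$, $C\delta^{-2}$ brackets suffice.

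For each of the $O(\log n)$ levels $s=a,2a,4a,\ldots$ below $b$ with $|K_s|>0$, bracket $A\cap K_s$ in this way and use that bracket on $K_s\setminus K_{2s}$. Use the trivial bracket on the rest of the space. The resulting bracket has probability at most
$$\sum_s2s\delta|K_s|+2\varepsilon\le4\delta+2\varepsilon.$$

Put $\delta_j=2^{-j}$, and choose $J$ with $\delta_J\asymp n^{-2/(d+1)}$. For every $j\le J$ we obtain brackets of probability at most $\delta_j$ that cover all convex sets. The family $\mathcal N_j$ of their endpoints at scales $0,\ldots,j$ satisfies
$$\log\#\mathcal N_j\le H_j:=C\delta_j^{-(d-1)/2}(\log n)^2 .$$
By Bernstein's inequality and a union bound, with probability at least $1-C/n$,
$$|\nu_n(E)-\nu_n(E')|\le e_j:=C\big[(\delta_jH_j/n)^{1/2}+H_j/n\big]$$
for all $j\le J$ and all $E,E'\in\mathcal N_j$ with $P(E\triangle E')\le3\delta_j$.

Let $i\le J$ be the largest index with $P(A\triangle A')\le\delta_i$. Pass from $A$ through its upper brackets at scales $J,J-1,\ldots,i$, cross to the upper bracket of $A'$ at scale $i$, and return in the same way to $A'$. The first and last steps each change $\nu_n$ by at most $2\delta_J+e_J$. Every other step at scale $j$ changes it by at most $e_j$. The total is at most $C(\delta_J+\sum_{j=i}^Je_j)$. Since $J=O(\log n)$ and $\delta_i\le2P(A\triangle A')+\delta_J$, the assertion follows. □

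**THEOREM 5.1.** (i) *For every $f_0\in\mathcal U(\alpha,L)$, on an event of probability at least $1-C/n$, every MLE satisfies*
$$h^2(\hat f_n,f_0)\le Cr_n(\log n)^6 .$$

(ii) *If $L\ge L_0(d,\alpha)$, every estimator $\tilde f_n$ satisfies $\sup_{\mathcal U(\alpha,L)}Eh^2(\tilde f_n,f_0)\ge cr_n$, where $c>0$.*

**PROOF.** (i) Assume (5.1) and the conclusion of Lemma 5.1. Let $f$ be an MLE, and put $D=D(f)$ and $w=\bar f/\bar f_0$. By (5.1), $Q_f(t)\le Q_{f_0}(t)$ for $t<a$, and $Q_f(t)=0$ for $t\ge b$. Since $\ell_n(f)\ge\ell_n(f_0)$, equations (2.1) and (2.3) give
$$D\le2\varepsilon+\frac dn\log\frac ba+\int_a^b[\nu_n(A_t)-\nu_n(K_t)]\frac{dt}t . \tag{5.2}$$
In particular, Lemma 5.1 shows that $D\le1$ for large $n$.

We have $|\log w|\le\phi(w)+\sqrt{2\phi(w)}$, and $f_0\le\bar f_0$ outside $K_b$. Hence
$$\int_a^bP(A_t\triangle K_t)\frac{dt}t=\int f_0|\log w|\le3\sqrt D+\varepsilon\log\frac ba .$$
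Apply Lemma 5.1 and Hölder's inequality in (5.2) to obtain
$$D\le C(\log n)^4\big[n^{-1/2}D^{\beta/2}+n^{-2/(d+1)}\big].$$
Since $0\le\beta\le1/2$, it follows that
$$D\le C(\log n)^6\max\{n^{-1/(2-\beta)},n^{-2/(d+1)}\}=Cr_n(\log n)^6 .$$

By Theorem 2.1 and (5.1), $f\le b1_{K_a}$ almost everywhere. Using $\phi(w)\ge(\sqrt w-1)^2$, we conclude that
$$h^2(f,f_0)\le P(K_a^c)+3\big[D+a|K_a|+P(K_b)\big]\le3D+7\varepsilon .$$

(ii) We apply the familiar construction with spherical caps (see Kim and Samworth, 2016) to several contours at once. Let $m\ge1$ be an integer and $0<\delta\le1/(2m)$. For $k=1,\ldots,m$, the centered ball of radius $1+k/m$ has on the order of $\delta^{-(d-1)/2}$ disjoint antipodal pairs of caps of depth $\delta$. Each cap has volume of order $\delta^{(d+1)/2}$.

Remove one cap from each pair to obtain a convex set $C_k$. These sets are nested. Let $C_*$ be the centered ball of radius 3, and consider the densities proportional to
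$$1_{C_*}+\frac1m\sum_{k=1}^m1_{C_k}.$$
They share a normalizing constant and belong to $\mathcal U(\alpha,L_0)$ for a suitable $L_0$. They are indexed by $N\asymp m\delta^{-(d-1)/2}$ binary choices. The squared Hellinger distance between two of them is of order $\zeta=m^{-2}\delta^{(d+1)/2}$ times the number of choices in which they differ.

For such a family, Assouad's lemma (van der Vaart, 1998, Chapter 24) bounds the maximum risk below by a constant times $N\zeta\asymp\delta/m$, provided $n\zeta$ is below a small constant. Taking $m=1$ and $\delta\asymp n^{-2/(d+1)}$ gives $n^{-2/(d+1)}$. Taking $m\asymp n^{2/(d+5)}$ and $\delta=1/(2m)$ gives $n^{-4/(d+5)}$. The larger of these is $r_n$. □

## 6. Conclusion

Once the $d$ factors that can be made infinite at no cost are removed from the likelihood, convexity of the level sets alone makes maximum likelihood strongly consistent. In Wang's argument the comparison density comes from convexity of the family. Here it comes from Lemma 3.1 in the tail and from Lemma 3.2 at the peak. Example 4.2 shows that deleting factors does not suffice without some such structure.

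We have not studied uniqueness or efficient computation of the MLE, or its behavior when the true density is not unimodal. No attempt was made to optimize the logarithmic factor in Theorem 5.1.

## References

BICKEL, P. J. and FAN, J. (1996). Some problems on the estimation of unimodal densities. *Statist. Sinica* **6** 23–45.

BIRGÉ, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* **25** 970–981.

BRONSHTEIN, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17** 393–398.

CULE, M. and SAMWORTH, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* **4** 254–270.

CULE, M., SAMWORTH, R. and STEWART, M. (2010). Maximum likelihood estimation of a multi-dimensional log-concave density. *J. Roy. Statist. Soc. Ser. B* **72** 545–607.

DRESS, A. and WENZEL, W. (1992). Valuated matroids. *Adv. Math.* **93** 214–250.

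HARTIGAN, J. A. (1987). Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.* **82** 267–270.

HOEFFDING, W. (1961). The strong law of large numbers for U-statistics. Mimeo Series 302, Institute of Statistics, Univ. North Carolina.

KIM, A. K. H. and SAMWORTH, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44** 2756–2779.

KUR, G., DAGAN, Y. and RAKHLIN, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

MARSHALL, A. W. and PROSCHAN, F. (1965). Maximum likelihood estimation for distributions with monotone failure rate. *Ann. Math. Statist.* **36** 69–77.

MUKHERJEE, S., PATRA, R. K., JOHNSON, A. L. and MORITA, H. (2020). Least squares estimation of a quasiconvex regression function. arXiv:2003.04433.

PERLMAN, M. D. (1972). On the strong consistency of approximate maximum likelihood estimators. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 263–281.

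PFANZAGL, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19** 137–158.

POLONIK, W. (1995). Density estimation under qualitative assumptions in higher dimensions. *J. Multivariate Anal.* **55** 61–81.

POLONIK, W. (1998). The silhouette, concentration functions and ML-density estimation under order restrictions. *Ann. Statist.* **26** 1857–1877.

RANGA RAO, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33** 659–680.

ROGERS, C. A. and SHEPHARD, G. C. (1958). Convex bodies associated with a given convex body. *J. London Math. Soc.* **33** 270–281.

SAGER, T. W. (1982). Nonparametric maximum likelihood estimation of spatial patterns. *Ann. Statist.* **10** 1125–1136.

SCHUHMACHER, D. and DÜMBGEN, L. (2010). Consistency of multivariate log-concave density estimators. *Statist. Probab. Lett.* **80** 376–380.

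SEO, B. and KIM, D. (2012). Root selection in normal mixture models. *Comput. Statist. Data Anal.* **56** 2454–2470.

SEREGIN, A. and WELLNER, J. A. (2010). Nonparametric estimation of multivariate convex-transformed densities. *Ann. Statist.* **38** 3751–3781.

SHEPHARD, G. C. and WEBSTER, R. J. (1965). Metrics for sets of convex bodies. *Mathematika* **12** 73–88.

VAN DE GEER, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21** 14–44.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

WANG, J.-L. (1985). Strong consistency of approximate maximum likelihood estimators with applications in nonparametrics. *Ann. Statist.* **13** 932–946.

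WEGMAN, E. J. (1970). Maximum likelihood estimation of a unimodal density function. *Ann. Math. Statist.* **41** 457–471.
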